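# How Many Queries Can Superpositions Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro proved that, under any quantum protocol, learning a concept class $C$ of general halving dimension $d$ takes at least $\sqrt d/32$ query superpositions. We improve this theorem in two settings. In the model as he defines it, the quantum query complexity equals the randomized one. The lower bound rises to $d$ for $d\ge3$, and a quantum learner with $m$ queries yields a deterministic learner with $O(m\log|C|)$ queries instead of $O(m^2\log|C|)$. When queries can be undone, as with involution teachers, speedups do exist. For this setting we prove a lower bound that contains Castro's up to a constant factor and can be as large as $\Omega(d\log|C|)$. We also give a learner that makes $O(d\ln(1+\sqrt{|C|}/d))$ queries under every protocol. The two bounds meet on explicit classes learned from equivalence queries, so this upper bound is optimal as a function of $d$ and $|C|$.

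## 1 Introduction

Quantum exact learning has been studied mostly for membership queries, and there the extremal picture is well understood. Servedio and Gortler [16] showed that a quantum learner with $m$ queries can be replaced by a deterministic one with $O(m^2\log|C|)$ queries. Arunachalam et al. [3] saved a factor $\log m$ by using randomization. Arunachalam, Gilani and Mande [4] recently proved that both simulations are optimal. Kothari [13] gave general quantum learners that improve those of Atıcı and Servedio [5].

Less is known for the other queries of Angluin [2], where a teacher may choose among several correct answers. Castro [10] treated them all through quantum protocols and the general halving dimension $d=\mathrm{GHdim}(C,P)$. For the quantum query complexity he proved

$$\sqrt d/32\;\le\;QC(C,P)\;\le\;\lceil 2d\ln|C|\rceil ,\tag{1}$$

with the upper bound attained by a deterministic learner. For protocols with a certain *test property* he also gave a learner, based on Grover search, with $O(\sqrt d\log|C|\log\log|C|)$ queries. For membership queries Kothari's bound reduces this to $O(\sqrt{d/\log d}\,\log|C|)$. Equivalence queries lack the test property. For them, and for general protocols, we know of no later work that narrows the gap in (1).

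We have two aims. The first is to determine $QC$ as defined in [10], where the learner calls the teacher but not its inverse and must succeed with every valid unitary teacher. We show in Sect. 4.1 that $QC$ equals the randomized query complexity, and that $QC\ge d$ whenever $d\ge3$ (Theorem 8). The reason is that a teacher may attach unknown phases to its answers.

This mechanism is not ours. Tang and Wright [20] used random phases to show that amplitude amplification needs inverses. Bao, Gao and Yao [6, Theorem 5.11] grouped query paths by their histograms to obtain an exact classical simulation for an ensemble of unitaries arising in junta testing. Isogai, Yoshida and Murao [12] proved a related worst-case result for PAC learning. Our simulation uses the same grouping, and it produces an adaptive classical learner for every protocol and every class.

The second aim, which takes most of the work, is to settle the worst case when the learner can undo its queries. This includes the usual XOR oracles. In Sect. 4.2 we replace the fixed answering scheme of Castro's lower bound by a random one (Theorem 9). In Sect. 4.3 we give a learner for all protocols (Theorem 11), and in Sect. 4.4 we prove it optimal (Theorem 13). Together these show that the largest query complexity of a class of size $M$ and dimension at most $d$ is

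$$\Theta\!\left(d\,\ln\!\Big(1+\frac{\sqrt M}{d}\Big)\right).\tag{2}$$

The hard instances use only equivalence queries, answered by XOR oracles. For $M\ge d^3$ the value (2) is $\Theta(d\log M)$, and a deterministic learner is then optimal up to a constant factor. Hence the test property cannot be dropped from Castro's upper bound, even at the price of replacing $\sqrt d$ by $d^{0.99}$.

Sect. 5 draws the consequence for polynomial learnability. The quadratic overhead in [10, Theorem 16] becomes linear, which is best possible (Theorem 14).

## 2 Preliminaries

### 2.1 Basic Definitions

We write $B_n$ for the set of Boolean functions of $n$ variables. Throughout, $C\subseteq B_n$ is a concept class with $|C|\ge2$. Norms are Euclidean and $\log$ has base 2. Only queries are counted, and all other computation is free.

### 2.2 Protocols and Answering Schemes

Let $Q$ and $A$ be finite sets of queries and answers. A protocol lists the valid pairs $P\subseteq Q\times A$ and assigns to each a *consistent set* $\sigma_q^a\subseteq B_n$. The answer *excludes* the functions outside this set. Two queries are *equivalent* if they have the same family of consistent sets.

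**Definition 1** ([10]). *$P$ is a quantum protocol if the following hold.*

1. *The consistent sets of each query cover $B_n$.*
2. *Queries with a common valid answer are equivalent.*
3. *If $a$ is valid for distinct queries $q$ and $q'$, then $\sigma_q^a\ne\sigma_{q'}^a$.*

Let $(Q_i)_{i\in I}$ be the equivalence classes. Let $\Sigma_i$ be the family of consistent sets of class $i$, and $A_i$ the set of answers valid for its queries. For $q\in Q_i$ and $\sigma\in\Sigma_i$, fix an answer $a(q,\sigma)$ to $q$ with consistent set $\sigma$.

An *answering scheme* is a choice $z=(z_i)_{i\in I}$ of entries $z_i\in\Sigma_i$. It answers $q\in Q_i$ by $a(q,z_i)$. It is *valid for $f$* if every entry contains $f$.

Quantum teachers will be unitary, so we assume $|Q|=|A|$. The sets $A_i$ are disjoint by condition 2, and each map $q\mapsto a(q,\sigma)$ is injective by condition 3. By counting, each such map is a bijection from $Q_i$ to $A_i$. We identify $A_i$ with $Q_i$ once and for all.

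The *equivalence protocol* with hypothesis class $H$ has $Q=A=H\times\{0,1\}^n\times\{0,1\}$. To the query $(h,x,b)$, the answer $(h,x\oplus\xi,b)$ reports the counterexample $\xi$ and has consistent set $\{f: f(\xi)\neq h(\xi)\}$. The answer $(h,x,b\oplus1)$ means "yes" and has consistent set $\{h\}$. There is one query class for each hypothesis.

### 2.3 Classical Exact Learning

A classical teacher for $f$ is a function that assigns to each query a valid answer not excluding $f$. A learner must output $f$ for every $f\in C$ and every teacher for $f$. The least worst-case number of queries is $DC(C,P)$ for deterministic learners. It is $RC(C,P)$ for randomized learners with success probability at least $2/3$.

**Definition 2** ([10]). *$\mathrm{GHdim}(C,P)$ is the least $d$ with the following property. For every $V\subseteq C$ with $|V|\ge2$, every answering scheme has at most $d$ entries that together exclude at least half of $V$.*

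We write $d$ for this dimension unless stated otherwise. The next lemma collects Lemmas 7 and 10 and Theorem 11 of [10].

**Lemma 3.**

*(a) Suppose $d<\infty$. For every $V\subseteq C$ with $|V|\ge2$ there is a query all of whose answers exclude at least $|V|/(2d)$ members of $V$. Hence $DC(C,P)\le\lceil2d\ln|C|\rceil$.*

*(b) Suppose $d>l$ for a positive integer $l$. Then there are $V\subseteq C$ with $|V|\ge2$ and an answering scheme each of whose entries excludes fewer than $|V|/l$ members of $V$.*

*Proof.* If no query as in (a) exists, choose in each class a set excluding fewer than $|V|/(2d)$ members. No $d$ entries of this scheme exclude half of $V$, a contradiction. Asking such queries repeatedly gives the bound on $DC$.

If the conclusion of (b) fails, take any $V$ and any scheme. While at least two concepts survive, some entry excludes at least a fraction $1/l$ of them. After at most $l$ steps, at most $\max\{1,|V|/e\}\le|V|/2$ survive. Thus $d\le l$. □

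## 3 Quantum Exact Learning

### 3.1 Teachers and Query Complexity

A *quantum teacher* for $f$ is a unitary $T$ on $\mathbb C^Q$ such that each $T|q\rangle$ is a superposition of valid answers to $q$ that do not exclude $f$. A scheme $z$ defines the permutation $T_z|q\rangle=|a(q,z_i)\rangle$, for $q\in Q_i$. This is a teacher for $f$ whenever $z$ is valid for $f$.

We describe learners as quantum networks (see [10, Sect. 3.3]). The state space is $\mathcal H=(\mathbb C^Q\oplus\mathbb C|*\rangle)\otimes\mathcal W$, where $\mathcal W$ is a finite-dimensional workspace. A *call* applies the teacher on $\mathbb C^Q$ and fixes the idle state $|*\rangle$. A learner starts in a fixed state $|0\rangle$ and applies unitaries $U_0,\dots,U_m$ separated by $m$ calls. It then measures, with mutually orthogonal projectors $\Lambda_g$ for the outputs $g$. Intermediate measurements can be deferred as usual.

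For $i\in I\cup\{*\}$, let $\mathcal H_i$ be the subspace in which the query has class $i$ or, for $i=*$, is idle. Let $\Pi_i$ be its projector. A call to $T_z$ or $T_z^{-1}$ preserves each $\mathcal H_i$, and for $i\in I$ its action there depends only on $z_i$.

We use three measures, each the least number of calls that gives success probability at least $2/3$ for every target.

- $QC(C,P)$: the learner calls $T$ and must succeed with all quantum teachers. This is Castro's measure.
- $QC^{\pm}(C,P)$: the learner may also call $T^{-1}$.
- $QC^{\mathrm s}(C,P)$: the learner may call $T^{-1}$ and need only succeed with the teachers $T_z$.

Clearly $QC^{\mathrm s}\le QC^\pm\le QC$. For membership and equivalence queries, $T_z$ is the usual XOR oracle and satisfies $T_z^{-1}=T_z$. For these protocols the complexity with involution teachers therefore lies between $QC^{\mathrm s}$ and $QC^\pm$.

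### 3.2 Teachers with Unknown Phases

Given complex numbers $\omega=(\omega_i)_{i\in I}$ of modulus one, put $T_{z,\omega}|q\rangle=\omega_iT_z|q\rangle$ for $q\in Q_i$. If $z$ is valid for $f$, then $T_{z,\omega}$ is a teacher for $f$.

**Lemma 4.** *Let $L$ be a quantum learner with $m$ calls, none of them inverse. There is a randomized algorithm that, for every scheme $z$, reads at most $m$ entries of $z$ and has the output distribution of $L$ with teacher $T_{z,\omega}$, averaged over independent uniform phases $\omega_i$.*

*Proof.* For $\mathbf k\in\mathbb N^I$ write $\omega^{\mathbf k}=\prod_i\omega_i^{k_i}$, and let $\mathbf e_i$ be the $i$-th unit vector. The state after $U_t$ is a polynomial $\sum_{\mathbf k}\omega^{\mathbf k}v_{t,\mathbf k}$. At time zero its only coefficient is $v_{0,\mathbf 0}=U_0|0\rangle$, and

$$v_{t+1,\mathbf k}=U_{t+1}\Big(\Pi_*v_{t,\mathbf k}+\sum_{i:\,k_i>0}T_z\Pi_i\,v_{t,\mathbf k-\mathbf e_i}\Big).$$

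By induction, $v_{t,\mathbf k}$ depends only on the entries $z_i$ with $k_i>0$. The terms in parentheses lie in different spaces $\mathcal H_i$, so

$$\|v_{t+1,\mathbf k}\|^2=\|\Pi_*v_{t,\mathbf k}\|^2+\sum_{i:\,k_i>0}\|\Pi_iv_{t,\mathbf k-\mathbf e_i}\|^2.\tag{3}$$

The classical algorithm keeps a vector $\mathbf k$, initially $\mathbf 0$. At time $t$ it computes $v_{t,\mathbf k}$ from the entries it has read. It chooses $i\in I\cup\{*\}$ with probability $\|\Pi_iv_{t,\mathbf k}\|^2/\|v_{t,\mathbf k}\|^2$. If $i\ne*$, it reads $z_i$ and increments $k_i$. By (3) and induction, it holds $\mathbf k$ at time $t$ with probability $\|v_{t,\mathbf k}\|^2$.

At time $m$ it outputs $g$ with probability $\|\Lambda_gv_{m,\mathbf k}\|^2/\|v_{m,\mathbf k}\|^2$. Distinct monomials in $\omega$ are orthonormal, so the total probability of output $g$ is

$$\sum_{\mathbf k}\|\Lambda_gv_{m,\mathbf k}\|^2=\mathbb E_\omega\Big\|\Lambda_g\sum_{\mathbf k}\omega^{\mathbf k}v_{m,\mathbf k}\Big\|^2 .\qquad\square$$

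### 3.3 Random Answering Schemes

Inverse calls can cancel the phases, so they need a different argument. Castro applies the hybrid method of Bennett et al. [8] to one scheme whose entries exclude few concepts. We let the entries be random and also take into account how the exclusions of different concepts are correlated. Holding the random oracle in a register, in a basis adapted to its distribution, is an idea from Zhandry's recording method [21]. Bounding progress by a factor per query follows Špalek [18].

Fix a distribution $\mu$ on $C$ with support $V$, and write $\mathbb E_f$ for the expectation over $f\sim\mu$. Given $\lambda>0$, define for a family $c=(c_f)_{f\in V}$ of scalars or vectors

$$\rho(c)^2=\|\mathbb E_fc_f\|^2+\lambda\,\mathbb E_f\|c_f\|^2 .$$

**Definition 5.** *A random answering scheme is a family of distributions $D_i$ on $\Sigma_i$, for $i\in I$. It is $(\epsilon,\lambda)$-spread for $\mu$ if, for all $i\in I$ and $c\in\mathbb R^V$,*

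$$\mathbb E_{\sigma\sim D_i}\Big(\mathbb E_f\big[c_f\,\mathbf 1\{f\notin\sigma\}\big]\Big)^2\le\epsilon^2\rho(c)^2 .$$

For the rest of this section fix such a scheme, with $0<\epsilon\le1/6$. Let $D_{i,f}$ be $D_i$ conditioned on $f\in\sigma$. If that event has probability zero, let $D_{i,f}$ be a point mass on some set of $\Sigma_i$ containing $f$. In $X_i=\mathbb C^{\Sigma_i}$ consider the real unit vectors

$$\phi_i=\sum_\sigma\sqrt{D_i(\sigma)}\,|\sigma\rangle,\qquad\phi_{i,f}=\sum_\sigma\sqrt{D_{i,f}(\sigma)}\,|\sigma\rangle .$$

Let $X_{i,f}$ be the span of the $|\sigma\rangle$ with $f\in\sigma$. The projection of $\phi_i$ onto $X_{i,f}$ is a nonnegative multiple of $\phi_{i,f}$.

**Lemma 6.** *For every $i\in I$ and every family $c$ of vectors in a finite-dimensional Hilbert space,*

$$\big\|\mathbb E_f\,c_f\otimes(\phi_i-\phi_{i,f})\big\|\le3\epsilon\,\rho(c).$$

*Proof.* We omit the index $i$. The squares of both sides are sums over the real and imaginary parts of the coordinates of $c$. It therefore suffices to treat $c\in\mathbb R^V$.

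Write $\phi=\alpha_f\phi_f+e_f$, where $\alpha_f\ge0$ and $e_f=\sum_{\sigma\not\ni f}\sqrt{D(\sigma)}|\sigma\rangle$. Definition 5 says exactly that

$$\|\mathbb E_fc_fe_f\|\le\epsilon\rho(c).\tag{4}$$

Since $\langle\phi|e_f\rangle=1-\alpha_f^2$, the linear functional $c\mapsto\mathbb E_fc_f(1-\alpha_f^2)$ has norm at most $\epsilon$ with respect to $\rho$. Represent it in the inner product that defines $\rho$. We obtain $y\in\mathbb R^V$, with mean $\bar y=\mathbb E_fy_f$, such that

$$\rho(y)\le\epsilon\qquad\text{and}\qquad1-\alpha_f^2=\bar y+\lambda y_f\quad\text{for all }f\in V.$$

Averaging over $f$ gives $(1+\lambda)\bar y\ge0$, so $0\le\bar y\le\epsilon$. Put $\alpha=\sqrt{1-\bar y}\ge\sqrt{5/6}$. Then $1-\alpha\le\bar y$ and

$$|\alpha_f-\alpha|=\frac{\lambda|y_f|}{\alpha_f+\alpha}\le\frac{\lambda|y_f|}{\alpha}.$$

Now use the identity

$$\alpha(\phi-\phi_f)=e_f+(\alpha_f-\alpha)\phi_f-(1-\alpha)\phi .$$

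With (4) and the Cauchy–Schwarz inequality it yields

$$\alpha\,\|\mathbb E_fc_f(\phi-\phi_f)\|\le\epsilon\rho(c)+\frac{\lambda\,\mathbb E_f|y_fc_f|+\bar y\,|\mathbb E_fc_f|}{\alpha}\le\epsilon\rho(c)+\frac{\rho(y)\rho(c)}{\alpha}.$$

The claim follows because $\alpha^{-1}+\alpha^{-2}<3$. □

Define $R_{i,f}:X_{i,f}\to X_i$ by

$$R_{i,f}\,x=x+\langle\phi_{i,f}|x\rangle\,(\phi_i-\phi_{i,f}).$$

This map sends $\phi_{i,f}$ to $\phi_i$. It fixes the vectors of $X_{i,f}$ orthogonal to $\phi_{i,f}$, and these are also orthogonal to $\phi_i$. Hence it is an isometry.

Let $X_f=\bigotimes_iX_{i,f}$, the span of the schemes valid for $f$. Let $R_f=\bigotimes_iR_{i,f}$, extended by the identity on $\mathcal H$. For a family $v$ with $v_f\in\mathcal H\otimes X_f$, put

$$\nu(v)^2=\|\mathbb E_fR_fv_f\|^2+\lambda\,\mathbb E_f\|v_f\|^2 .$$

If a network implements the unitary $\mathcal U_z$ when its teacher is $T_z$, write $\mathcal U=\sum_z\mathcal U_z\otimes|z\rangle\langle z|$. This operator preserves every $\mathcal H\otimes X_f$. It acts on families member by member.

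**Lemma 7.** *If the network makes $m$ calls, forward or inverse, then $\nu(\mathcal Uv)^2\le e^{14\epsilon m}\nu(v)^2$ for every family $v$.*

*Proof.* Unitaries acting on $\mathcal H$ alone preserve $\nu$, so consider a single call $O$. The quantity $\nu^2$ is additive over the orthogonal spaces $\mathcal H_i$. The call preserves each of them and is the identity on $\mathcal H_*$. We may thus assume that all $v_f$ lie in $\mathcal H_i\otimes X_f$ for one $i\in I$.

Let $u_f$ be obtained from $v_f$ by applying $R_{j,f}$ for every $j\ne i$, and put $\nu_i(v)=\rho(u)$. On the subspace under consideration, $O$ acts only on $\mathcal H_i\otimes X_i$. Replacing $v$ by $Ov$ therefore applies one and the same unitary to every $u_f$. Hence

$$\nu_i(Ov)=\nu_i(v).\tag{5}$$

Let $c_f=\langle\phi_{i,f}|u_f\rangle$, the inner product being taken in the factor $X_i$ only. Then

$$R_fv_f-u_f=c_f\otimes(\phi_i-\phi_{i,f}).$$

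Since $R_{i,f}$ is an isometry, also $c_f=\langle\phi_i|R_fv_f\rangle$. It follows that $\|\mathbb E_fc_f\|\le\|\mathbb E_fR_fv_f\|$ and $\|c_f\|\le\|v_f\|$, so $\rho(c)\le\nu(v)$. As $\|u_f\|=\|v_f\|$, the triangle inequality and Lemma 6 give

$$|\nu(v)-\nu_i(v)|\le\|\mathbb E_f(R_fv_f-u_f)\|\le3\epsilon\,\nu(v).$$

Apply this to both $v$ and $Ov$. By (5),

$$(1-3\epsilon)\,\nu(Ov)\le(1+3\epsilon)\,\nu(v).$$

Finally, $2\ln\frac{1+3\epsilon}{1-3\epsilon}\le14\epsilon$ on $[0,1/6]$, because the left side is convex and the inequality holds at both endpoints. □

## 4 The Query Complexity of Exact Learners

### 4.1 A Linear Lower Bound

Castro derives $RC\ge d/4$ from work of Simon [17]. We include a direct argument with a better constant.

**Theorem 8.** *For every quantum protocol $P$ and every class $C$,*

$$QC(C,P)=RC(C,P)\qquad\text{and}\qquad\mathrm{GHdim}(C,P)\le\max\{2,\,QC(C,P)\}.$$

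*Proof.* Fix one representative query in each class. The answers of a classical teacher for $f$ to these queries define a scheme $z$ valid for $f$, and reading an entry costs one query. A quantum learner succeeds with probability at least $2/3$ with every teacher $T_{z,\omega}$. Lemma 4 therefore gives $RC\le QC$.

Conversely, take a randomized learner, which we may assume never repeats a query. Run it with a quantum teacher $T$ by asking basis queries and measuring the answers. This has the same effect as drawing a classical teacher in advance, with independent answers of law $|\langle a|T|q\rangle|^2$. Hence $QC\le RC$.

Now suppose $m=RC(C,P)$ is finite. Fix $V\subseteq C$ with $|V|\ge2$ and a scheme $z$. For $f\in V$, let $t_f$ be a classical teacher for $f$ that follows $z$ whenever the answer of $z$ does not exclude $f$. Fix the coins of an optimal learner so that, with these teachers, it errs on at most a third of $V$.

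Run this deterministic learner against $z$ for at most $m$ queries. Let $U\subseteq V$ consist of the concepts that are not excluded. The runs with $t_f$, for $f\in U$, all coincide, so at most one of them succeeds. Thus $|U|\le\lfloor|V|/3\rfloor+1$, which is at most $|V|/2$ unless $|V|=3$.

If $|V|=3$, the case of pairs shows that $z$ excludes a member of each pair in $V$. So it excludes at least two members of $V$, and two entries suffice for this. □

The $M=2^n$ point functions under membership queries have $M/2\le d\le M$, so they have $QC=\Omega(M)$. The Grover-based upper bound [10, Theorem 14] therefore fails for $QC$ as literally defined. It should be read with teachers whose calls can be undone. We turn to that setting.

### 4.2 A Lower Bound with Inverse Calls

**Theorem 9.** *Let $\mu$ be a distribution on $C$ with largest probability $\mu_{\max}$. Suppose $P$ has a random answering scheme that is $(\epsilon,\lambda)$-spread for $\mu$, where $0<\epsilon\le1/6$ and $\lambda>0$. Then*

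$$QC^{\mathrm s}(C,P)\;\ge\;\frac1{14\epsilon}\,\ln\frac{2/3+\lambda}{\mu_{\max}+\lambda}.$$

*Proof.* Take a learner with $m$ calls, and let $\mathcal U$ be as in Lemma 7. Put

$$\psi_f=|0\rangle\otimes\bigotimes_i\phi_{i,f},\qquad v_f=\Lambda_f\,\mathcal U\psi_f,\qquad w_f=\mathcal U^{-1}v_f .$$

The number $p=\mathbb E_f\|v_f\|^2$ is the success probability when $f\sim\mu$ and the entries $z_i\sim D_{i,f}$ are drawn independently. Every such scheme is valid for $f$, so $p\ge2/3$.

The vectors $R_fv_f$ lie in the ranges of the mutually orthogonal projectors $\Lambda_f$. Hence

$$\nu(v)^2=\sum_f\mu(f)^2\|v_f\|^2+\lambda p\le(\mu_{\max}+\lambda)\,p .$$

The unit vector $\psi=R_f\psi_f=|0\rangle\otimes\bigotimes_i\phi_i$ does not depend on $f$, and

$$\langle\psi|R_fw_f\rangle=\langle\psi_f|w_f\rangle=\langle\,\mathcal U\psi_f|v_f\rangle=\|v_f\|^2 .$$

Thus $\|\mathbb E_fR_fw_f\|\ge p$, and so $\nu(w)^2\ge p^2+\lambda p$.

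The inverse of the learner's network also makes $m$ calls. Lemma 7 gives $\nu(w)^2\le e^{14\epsilon m}\nu(v)^2$. Dividing by $p$, we get

$$p+\lambda\le e^{14\epsilon m}(\mu_{\max}+\lambda).\qquad\square$$

Up to a constant factor, Castro's lower bound is the case of a deterministic scheme. Let $d>l\ge36$, take $V$ and the scheme from Lemma 3(b), and let $\mu$ be uniform on $V$. By the Cauchy–Schwarz inequality the scheme is $(l^{-1/2},1)$-spread. Since $\mu_{\max}\le1/2$, Theorem 9 gives $\Omega(\sqrt l)$.

Randomness can do much better. Suppose the entries exclude concepts pairwise independently, each with probability $1/l$. Then the scheme is $(1/l,\;l/|V|)$-spread for the uniform distribution. This removes the square root and, for large $V$, gains a logarithmic factor.

### 4.3 An Upper Bound for Every Protocol

If $d<\infty$, Lemma 3(a) gives for any two concepts $g\ne v$ a query $q_{gv}=q_{vg}$ each of whose answers excludes $g$ or $v$. The target is thus an undefeated player in a tournament.

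Such a player among $N$ can be found with about $\sqrt N$ quantum queries [19], for instance by eliminating players against successive pivots [1, 15]. We need a version that loses no logarithmic factor and allows answers in superposition. To get it, we interleave the pivots with amplitude amplification [9], as Høyer, Mosca and de Wolf [11] do with error reduction. For membership queries the resulting bound is known; see [13].

**Lemma 10.** *Suppose $d<\infty$ and the target is known to lie in a set $V\subseteq C$ of size $N$. With any quantum teacher, it can be identified with probability at least $2/3$ using $O(\sqrt N)$ forward and inverse calls.*

*Proof.* Let $f$ be the target. For $g\ne v$, let $\beta(g,v)$ be the probability that a measured answer to $q_{gv}$ does not exclude $g$. Put $\beta(v,v)=0$. Then

$$\beta(g,v)+\beta(v,g)\le1,\qquad\beta(f,v)=1\ \text{ for }v\ne f.\tag{6}$$

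A *sampler* is a network $\mathcal S$, without measurements, that has a candidate register and a flag qubit. Let $w(g)$ be the probability that measuring $\mathcal S|0\rangle$ gives candidate $g$ and flag 1. Put $b=\sum_gw(g)\le1$. We use two operations on samplers.

*Filter$(\mathcal S,v)$* runs $\mathcal S$ and, on candidate $g\ne v$, asks $q_{gv}$ in a fresh register. The new flag is 1 exactly when the old flag is 1, $g\ne v$, and the answer does not exclude $g$. This adds one call and multiplies $w(g)$ by $\beta(g,v)$.

*Amplify$(\mathcal S)$* runs $\mathcal S$, negates the component with flag 1, and reflects about $\mathcal S|0\rangle$. This triples the number of calls. It multiplies the component with flag 1 by $3-4b$, and so every $w(g)$ by $(3-4b)^2$.

Let $k=\lceil\log_9N\rceil$ and $n_j=100\min\{j+1,\,k-j+1\}^2$ for $0\le j\le k$.

```
procedure Identify(V)
 1: S ← uniform superposition over V, with flag 1;  K ← ∅
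 2: for j = 0, ..., k
 3:    repeat n_j times
 4:       run S and measure the flag and the candidate v
 5:       if the flag is 1 then K ← K ∪ {v};  S ← Filter(S, v)
 6:    if j < k then S ← Amplify(S)
 7: while |K| > 1
 8:    ask q_gv for two distinct g, v in K and measure the answer
 9:    remove from K the concepts that the answer excludes
10: return the member of K, if there is one
```

If $f$ ever enters $K$, it is returned. We bound the probability that it does not.

One execution of lines 4 and 5 changes $b$ to a random value $b'$. Given the current sampler, (6) implies

$$\mathbb E\,b'=b-\sum_{v,g}w(v)w(g)\big(1-\beta(g,v)\big)\le b-b^2/2 .$$

Let $x_t$ be the expectation of $b$ after $t$ repetitions within one stage $j$. Jensen's inequality gives $x_{t+1}\le x_t-x_t^2/2$. Since $x_0\le1$, induction gives $x_t\le2/(t+2)$. So if $b_j$ is the value of $b$ on reaching line 6 in stage $j$, then

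$$\mathbb E\sum_{j=0}^kb_j\le\sum_{j=0}^k\frac2{n_j}\le\frac4{100}\cdot\frac{\pi^2}6<\frac1{12}.$$

By Markov's inequality, $\sum_jb_j\le1/4$ with probability at least $2/3$. Suppose this event occurs and $f$ never enters $K$. By (6), no filter changes $w(f)$. At the end of stage $k$ we then have

$$b_k\ge w(f)=\frac{9^k}N\prod_{j<k}\Big(1-\frac43b_j\Big)^2\ge\Big(1-\frac43\sum_jb_j\Big)^2\ge\frac49 ,$$

which contradicts $b_k\le1/4$. Hence the procedure succeeds with probability at least $2/3$.

It remains to count calls. During stage $j$ the sampler makes at most

$$\sum_{t\le j}3^{j-t}n_t\le100\cdot3^j\sum_{t\ge0}(t+1)^23^{-t}=O(3^j)$$

calls. Lines 2–6 therefore cost $O\big(\sum_j(k-j+1)^23^j\big)=O(3^k)=O(\sqrt N)$ calls. Lines 7–9 cost at most $\sum_jn_j=O(3^k)$. Fixing the order of forward and inverse calls in advance, by inserting idle calls, at most doubles the total. □

**Theorem 11.** *For every quantum protocol $P$ and every class $C$ with $d=\mathrm{GHdim}(C,P)<\infty$,*

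$$QC^\pm(C,P)=O\!\left(d\,\ln\Big(1+\frac{\sqrt{|C|}}d\Big)\right).$$

*Proof.* Let $M=|C|$. If $M\le d^2$, apply Lemma 10 and note that $d\ln(1+\sqrt M/d)\ge\sqrt M\ln2$.

Otherwise, ask the queries of Lemma 3(a) and measure the answers until at most $d^2$ concepts remain. This takes at most $\lceil2d\ln(M/d^2)\rceil$ calls and never excludes the target. Lemma 10 finishes with $O(d)$ further calls. □

### 4.4 Equivalence Queries Attain the Upper Bound

Let $r\ge16$ be a power of two and let $F$ be the field with $r$ elements. Given $M\ge4r^2$, put $k=\lceil\log_rM\rceil$. Identify the points $\xi=(x,y)\in F^k\times F$ with the strings of $n=(k+1)\log r$ bits. Note that $n<\log M+2\log r<2\log M$.

Let $C$ consist of any $M$ of the concepts

$$f_u(x,y)=\mathbf 1\{y=u\cdot x\},\qquad u\in F^k .$$

At a uniform point, their values are pairwise independent with mean $1/r$. Long [14] used linear functions over finite fields in a similar way for classical lower bounds with bandit feedback.

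For nonempty $W\subseteq C$, let $h_W(\xi)=1$ exactly when at least $|W|/(2r)$ members of $W$ take the value 1 at $\xi$. Let $P$ be the equivalence protocol whose hypotheses are the functions $h_W$. Every concept is a hypothesis, since $h_{\{f\}}=f$.

**Lemma 12.** *$\mathrm{GHdim}(C,P)\le2r$. Moreover, $P$ has a random answering scheme that is $(2/r,\;r^2/M)$-spread for the uniform distribution on $C$.*

*Proof.* Let $|W|\ge2$ and consider the answers to $h_W$. A counterexample with $h_W(\xi)=1$ excludes at least $|W|/(2r)$ members of $W$. One with $h_W(\xi)=0$ excludes more than $(1-\frac1{2r})|W|$. The answer "yes" excludes at least $|W|-1$. So every answer excludes at least $|W|/(2r)$ members, and Lemma 3(b) gives the first claim.

For each hypothesis $h$, fix a set $W$ with $h=h_W$. The random answer to $h$ will be a counterexample $\xi$ with $h(\xi)=1$. It excludes $f_u$ exactly when $f_u(\xi)=1$. For real coefficients $c_u$ put $Y=\sum_uc_uf_u(\xi)$, where sums over $u$ range over the indices of the concepts in $C$. We choose the law of $\xi$, independently of $c$, so that

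$$\mathbb E\,Y^2\le\frac3{r^2}\Big(\sum_uc_u\Big)^2+3\sum_uc_u^2 .\tag{7}$$

Dividing (7) by $M^2$ then gives the inequality of Definition 5 with $\epsilon=2/r$ and $\lambda=r^2/M$.

*Case $|W|\ge2r$.* For a uniform point $\xi$, the count $Z=\sum_{f\in W}f(\xi)$ has mean $\zeta=|W|/r\ge2$ and variance at most $\zeta$. By the one-sided Chebyshev inequality,

$$\Pr[h(\xi)=0]=\Pr[Z<\zeta/2]\le\frac{\zeta}{\zeta+\zeta^2/4}\le\frac23 .$$

For a uniform point, pairwise independence also gives

$$\mathbb EY^2\le\frac1{r^2}\Big(\sum_uc_u\Big)^2+\frac1r\sum_uc_u^2.$$

Now take $\xi$ uniform on $h^{-1}(1)$. This conditioning multiplies $\mathbb EY^2$ by at most 3, which proves (7).

*Case $|W|<2r$.* Here $h$ is the disjunction of the members of $W$. Fix $f_v\in W$ and take $\xi=(x,v\cdot x)$ with $x$ uniform. Then $h(\xi)=f_v(\xi)=1$.

For $u\ne v$, the variable $f_u(\xi)$ indicates the event $(u-v)\cdot x=0$ and has mean $1/r$. Group these $u$ by the line spanned by $u-v$. Each group has fewer than $r$ members. Variables in the same group are equal, and any two from different groups are independent. Therefore

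$$\mathbb EY=\frac1r\sum_uc_u+\Big(1-\frac1r\Big)c_v,\qquad\operatorname{Var}Y\le\frac1r\sum_{\text{groups }G}\Big(\sum_{u\in G}c_u\Big)^2\le\sum_uc_u^2 .$$

Since $(\mathbb EY)^2\le2r^{-2}(\sum_uc_u)^2+2c_v^2$, inequality (7) follows. □

**Theorem 13.** *For all integers $d\ge32$ and $M\ge2^{10}$ there are a class $C$ of $M$ concepts on fewer than $2\log M$ variables and an equivalence protocol $P$ such that $\mathrm{GHdim}(C,P)\le d$ and*

$$QC^{\mathrm s}(C,P)\;\ge\;\frac d{200}\,\ln\Big(1+\frac{\sqrt M}d\Big).$$

*Proof.* Let $r$ be the largest power of two with $2r\le\min\{d,\sqrt M\}$. Then $r\ge16$ and $M\ge4r^2$, so the construction applies. Its dimension is at most $2r\le d$. Lemma 12 and Theorem 9 give

$$QC^{\mathrm s}(C,P)\ge\frac r{28}\ln\frac{2M/3+r^2}{1+r^2}\ge\frac r{28}\ln\frac M{2r^2}\ge\frac r{28}\ln\frac{\sqrt M}r .$$

If $d\le\sqrt M$, then $r>d/4$ and $\sqrt M/r\ge2\sqrt M/d\ge1+\sqrt M/d$, which gives the claim.

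If $d>\sqrt M$, then $r>\sqrt M/4$, and the last expression is at least $\sqrt M\ln2/112\ge\sqrt M/200$. The claim follows from $\sqrt M\ge d\ln(1+\sqrt M/d)$. □

Theorems 11 and 13 prove (2) for both $QC^{\mathrm s}$ and $QC^\pm$. An earlier example in which scattered answers defeat Grover search is the surjectivity lower bound of Beame and Machmouchi [7]. That bound is linear in the number of possible missing values, whereas Theorem 13 also has to capture the factor $\log M$.

## 5 Polynomial Learnability

Let now $C=\bigcup_nC_n$, with $C_n\subseteq B_n$, and fix a quantum protocol for each $n$. As in [10], concepts have a length, and at most $2^s$ of them have length less than $s$. The learner is given $n$ and the length $s$ of the target.

**Theorem 14.** *If $C$ has quantum query complexity $q(s,n)$ in the sense of $QC$, then it has a deterministic learner with $O(s\,q(s,n))$ queries. More precisely, every finite class satisfies*

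$$DC(C,P)\le\big\lceil4\,QC(C,P)\ln|C|\big\rceil ,$$

*and this inequality is optimal up to a constant factor.*

*Proof.* Since $|C|\ge2$, we have $QC\ge1$, so Theorem 8 gives $d\le2\,QC$. Lemma 3(a) yields the inequality. The first statement follows by applying it to the at most $2^{s+1}$ concepts of length $s$ in $C_n$.

For optimality we adapt the deterministic separation of [4]. Let $r\ge1$ and $k\ge\max\{2,\log r\}$ be integers. Take distinct concepts $f_{j,u}$, for $1\le j\le r$ and $0\ne u\in\mathbb F_2^k$. For each pair $(j,x)$ with $x\in\mathbb F_2^k$, partition $B_n$ into the singletons $\{f_{j,u}\}$ with $u\cdot x=1$ and one remaining cell. Label the cells by the elements of a cyclic group. To the query $(j,x,b)$, the answer $(j,x,b+c)$ has cell $c$ as its consistent set. This is a quantum protocol.

Asking two independent uniform $x$ for each $j$ reveals the target with probability $3/4$. By Theorem 8, $QC=RC\le2r$.

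Against a deterministic learner, always answer with the remaining cell. After fewer than $r(k-1)$ queries, some $j$ has received at most $k-2$ of them, so at least three concepts survive. Hence $DC\ge r(k-1)$. Since $\log|C|\le2k$, we obtain $DC\ge QC\cdot\log|C|/8$. □

Theorem 14 cannot be extended to $QC^{\mathrm s}$. Under standard membership queries, the classes in [4, Sect. 1.1] have quantum complexity $O(m)$, size $2^{\Theta(m^2)}$ and deterministic complexity $\Omega(m^4)$.
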